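# On the Complexity of Marginal Bounds for PERT Networks with Independence Within Subsets

Claude

*Autonomous unpublished manuscript*

Suppose that the activities of a PERT network are partitioned into subsets, with independent discrete durations inside each subset and arbitrary dependence between subsets. Doan and Natarajan (2012) showed that the tight upper bound on the expected project duration is computable in polynomial time when each subset consists of the arcs entering one node. We ask what happens when these subsets are merged. Merging all of them gives the classical #P-hard problem for independent durations, but a partial merger turns out to be complete for larger classes. Deciding whether the bound reaches a given number is PSPACE-complete for two subsets and EXP-complete for three or more. This holds even if every duration is the constant 1 or a fair 0–1 variable and the network has bounded width, a class on which the fully independent problem is easy. With the same durations, six subsets give EXP-completeness on series-parallel networks. In the EXP-complete cases, no polynomial-time algorithm computes the bound to error below $2^{-N}$ for $N$ activities, and this conclusion needs no complexity assumption.

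*Subject classifications:* probability bounds; computational complexity; PERT.

## 1. Introduction

A large project is often shared among a few contractors. A planner may be willing to treat the activities of each contractor as independent, yet know nothing about how the contractors affect one another. A conservative estimate of the completion time is then the largest expected duration compatible with this information. We study how hard it is to compute.

A PERT network is an acyclic directed graph with a start node, an end node, and $N$ arcs representing activities. Unless stated otherwise, a *path* runs from the start to the end, and every arc lies on a path. If $\mathcal X\subseteq\{0,1\}^N$ is the set of incidence vectors of paths, the project duration is
$$Z(\mathbf c)=\max\{\mathbf c'\mathbf x:\mathbf x\in\mathcal X\}.$$

For independent durations, computing $\mathbb E[Z(\tilde{\mathbf c})]$ is #P-hard (Hagstrom 1988). It is polynomial for series-parallel networks with small integer durations (Ball et al. 1995, Möhring 2001). If only univariate marginals are known, the largest possible expectation is given by a tractable convex program (Meilijson and Nadas 1979).

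Doan and Natarajan (2012) extended the latter bound to nonoverlapping multivariate marginals. Their Theorem 6(ii) assumes independence among the activities entering each node and nothing else. The bound is then computable in polynomial time, although each marginal can have exponentially many scenarios. Merging their subsets gives a sequence of models that ends at full independence, so one might expect Hagstrom's problem to be the hardest in the sequence. We show that the intermediate models can be provably intractable on networks where both ends are easy.

The earlier lower bounds that we know for marginal problems of this kind are NP-hardness and #P-hardness results. Chen et al. (2022) proved NP-hardness for univariate marginals and general polytopes. Padmanabhan et al. (2022) studied the complexity of tight probability bounds, including those for PERT networks. Altschuler and Boix-Adserà (2021) developed NP-hardness reductions for multimarginal optimal transport with explicitly listed marginals. The closest work is that of Taşkesen et al. (2023), who proved that transporting a product distribution to a two-point distribution is #P-hard. Our bound is a transport problem between product distributions, and we determine its complexity for every fixed number of at least two marginals.

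There are also precedents outside project analysis. Describing an input by a Boolean circuit often raises its complexity by an exponential (Papadimitriou and Yannakakis 1986, Feigenbaum et al. 1995), and three-way transportation problems can express all linear programs (De Loera and Onn 2006). In our problem no circuit is available. The marginals are product measures, the objective is a longest path, and each random variable occurs on exactly one arc. The main task is to encode a computation under these restrictions.

### 1.1. Problem Description

Let $\mathcal N_1,\dots,\mathcal N_R$ be a partition of the arcs. Let $\tilde{\mathbf c}_r$ be the vector of durations in $\mathcal N_r$, with distribution $P_r$.

**Assumption.** *Each duration has an explicitly listed finite distribution with nonnegative rational values and rational probabilities. Each $P_r$ is the product of the distributions of the durations in $\mathcal N_r$.*

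A *coupling* is a joint distribution with marginals $P_1,\dots,P_R$. Writing $\mathcal P(P_1,\dots,P_R)$ for the set of couplings, the bound is
$$Z^*=\max_{P\in\mathcal P(P_1,\dots,P_R)}\mathbb E_P[Z(\tilde{\mathbf c})].\tag{1}$$

**BOUND:** Given the network, the distributions, the partition, and a rational $T$, decide whether $Z^*\ge T$.

We write BOUND($R$) for the restriction to at most $R$ subsets. EXP is the class of languages decidable in time $2^{\mathrm{poly}}$. Our reductions are polynomial-time many-one reductions.

An instance is *simple* if every duration is either the constant 1 or uniform on $\{0,1\}$. A network has *width* at most $W$ if its nodes have a topological order in which at most $W$ arcs leave each initial segment.

For simple instances of fixed width, the case $R=1$ is polynomial. Process the nodes in order, and maintain the joint distribution of the earliest times of those processed nodes that have an unprocessed successor. This distribution has at most $(N+1)^W$ atoms, and each update involves at most $W$ new durations.

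The results are as follows.

(a) In §2, we show that the bound (1) can evaluate a certain packing program over the paths of a network.

(b) In §3, we prove that BOUND(2) is PSPACE-hard and BOUND(3) is EXP-hard for simple instances of bounded width. We also prove that BOUND(6) is EXP-hard for simple series-parallel instances. Every partition used is obtained by merging sets of incoming arcs.

(c) In §4, we give the matching upper bounds. We also show that a #P oracle suffices, for any number of subsets, if no path returns to a subset that it has left.

## 2. A Path-Packing Formulation

We use two elementary facts about finite couplings.

**Proposition 1.** (i) *If a nonnegative measure $\mu$ has marginals $\mu_r\le P_r$ for all $r$, then $\mu\le P$ for some coupling $P$.*

(ii) *For any functions $g_r$, every coupling of the distributions of the $g_r(\tilde{\mathbf c}_r)$ is induced by a coupling of the $P_r$.*

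**Proof.** (i) If $\mu$ has total mass $m<1$, add $1-m$ times the product of the probability measures $(P_r-\mu_r)/(1-m)$. If $m=1$, take $P=\mu$.

(ii) Sample the values of the $g_r$ from the given coupling. Then sample each $\tilde{\mathbf c}_r$ from $P_r$ conditioned on the value of $g_r$. $\square$

A *colored network* $D$ is an acyclic network in which some arcs $e$ carry a color in $\{1,\dots,R\}$ and a positive integer weight $a_e$. Each color has a positive integer *quota* $k_r$, at most the number of arcs.

The *trace* $\pi_r$ of a path $\pi$ is its set of arcs of color $r$. A path is *admissible* if $|\pi_r|\le k_r$ for all $r$. We require every admissible path to meet at least one quota with equality. Put $a(S)=\prod_{e\in S}a_e$ and define
$$
\begin{aligned}
\nu(D)=\max\ &\sum_{\pi\text{ admissible}}x_\pi\\
\text{s.t. }&\sum_{\pi:\,\pi_r=S}x_\pi\le a(S)\quad\text{for every }r\text{ and every set }S\text{ of }k_r\text{ arcs of color }r,\\
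&\mathbf x\ge\mathbf 0.
\end{aligned}\tag{2}
$$

**Theorem 1.** *From a colored network $D$ with $R$ colors, one can construct in polynomial time a simple instance with at most $R$ subsets, and integers $L$ and $K\le N-3$, such that $Z(\tilde{\mathbf c})\in\{L,L+1\}$ and*
$$\left|2^K(Z^*-L)-\nu(D)\right|\le\tfrac18.\tag{3}$$
*All arcs entering a node lie in the same subset. If $D$ is series-parallel, so is the instance. If all weights are 1, the width increases by at most one.*

**Proof.** Let $k=\max_r k_r$. For each $r$, put $k-k_r$ arcs of color $r$ and weight 1 in series before the start, and raise the quota to $k$. This does not change $\nu=\nu(D)$.

Let $\Lambda=\prod_e(1+a_e)$, where the product is over colored arcs. Then $\Lambda$ is the sum of $a(S)$ over all sets of colored arcs. Every variable of (2) occurs in a constraint, so $\nu\le\Lambda$. Choose the least $\ell$ such that $p=2^{-\ell}\le1/(8\Lambda^2)$.

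Let each colored arc $e$ be *open* with probability $pa_e$, independently within each color. Uncolored arcs are always open. Let $O_r$ be the set of open arcs of color $r$. Let $\rho$ be the largest probability that some path is open, over all couplings of $O_1,\dots,O_R$.

*Step 1. Prove that $\rho\le p^k(\nu+p\Lambda)$.* Fix a coupling. By the union bound, the probability that some $O_r$ has more than $k$ elements is at most $p^{k+1}\Lambda$. Outside this event, select the first open path in a fixed order, if there is one. A selected path is admissible.

Let $p^kx_\pi$ be the probability of selecting $\pi$. Selecting a path with $\pi_r=S$ requires $S\subseteq O_r$, which has probability $p^ka(S)$ when $|S|=k$. Hence $\mathbf x$ is feasible in (2), and the inequality follows.

*Step 2. Prove that $\rho\ge p^k(\nu-p\Lambda^2)$.* Let $\mathbf x$ be optimal, and put $\gamma=\prod_e(1-pa_e)\ge1-p\Lambda$. For each admissible $\pi$, place mass $p^k\gamma x_\pi$ on the outcome $(O_1,\dots,O_R)=(\pi_1,\dots,\pi_R)$.

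The prescribed probability of $O_r=S$ is at least $p^{|S|}\gamma a(S)$. If $|S|=k$, the mass placed on this event is no larger, by (2). If $|S|<k$, the mass is at most
$$p^k\gamma\nu\le p^{k-1}\gamma\le p^{|S|}\gamma a(S).$$
No mass is placed on larger sets. Proposition 1(i) gives $\rho\ge p^k\gamma\nu\ge p^k(\nu-p\Lambda^2)$.

With $K=\ell k$, steps 1 and 2 give $|2^K\rho-\nu|\le1/8$.

*Step 3. Construct the instance.* Call an arc *fair* if it is open with probability $1/2$. Any $\theta\in(0,1)$ with denominator $2^\ell$ is the connection probability of a series-parallel network of at most $\ell$ independent fair arcs. For $\theta=1/2$, use one arc. For $\theta<1/2$, put a fair arc in series with the network for $2\theta$. For $\theta>1/2$, put one in parallel with the network for $2\theta-1$.

Replace each colored arc $e$ by such a network for $pa_e$, in the same color. By Proposition 1(ii), this preserves $\rho$. If $a_e=1$, the replacement is a chain.

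Number the nodes $0,\dots,J$ in topological order. Replace each arc $(i,j)$ by a chain of $2(j-i)$ activities of duration 1. If the arc is fair and has color $r$, make the first of these durations uniform on $\{0,1\}$ and put it in $\mathcal N_r$. Add a separate chain of $2J-1$ unit activities from the start to the end.

The project now takes time $2J$ if some path is open, and time $2J-1$ otherwise. Append unit activities at the end until $N\ge K+3$, and let $L$ be the smaller of the two possible project durations. Then $Z^*=L+\rho$, which gives (3).

Put all constant activities in $\mathcal N_1$. Each random activity is the only arc entering its head, so the partition has the stated form. All the operations preserve series-parallel structure. Subdividing arcs and adding arcs in series do not increase the width, and the separate chain adds at most one. $\square$

## 3. Hardness with a Fixed Number of Subsets

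**Theorem 2.** *There is a constant $W$ such that, for simple instances of width at most $W$,* BOUND(2) *is PSPACE-hard and* BOUND(3) *is EXP-hard. Both statements hold under the promise that $|Z^*-T|\ge2^{-N}$.*

We express a computation as a controlled random process on a short tape, then as a fractional matching problem, and finally as the program (2). Two colors suffice to represent the moves of the process. The third forces its random choices to be fair.

### 3.1. Tape Programs

A *tape program* has an odd length $n\ge3$ and a set $Q$ of *control symbols*, including a start symbol $q_s$ and an accepting symbol $q_a$. A *configuration* is a word of length $n$ over $\{0,1\}\cup Q$ with exactly one control symbol. It is a *start* or *accepting* configuration if that symbol is $q_s$ or $q_a$, respectively.

A *rule* is a triple $(j,\alpha,\alpha')$, where $2\le j\le n-1$ and $\alpha,\alpha'$ are three-letter words with one control symbol each. It applies when its *window*, cells $j-1,j,j+1$, contains $\alpha$, and it replaces $\alpha$ by $\alpha'$. No $\alpha$ contains $q_a$, and no $\alpha'$ contains $q_s$.

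Some pairs of distinct rules with the same $(j,\alpha)$ are designated as *tosses*. Where a toss applies, no other rule does, and each of its two rules is used with probability $1/2$. Elsewhere a controller chooses an applicable rule. A run stops when no rule applies.

Let $V(y)$ be the largest probability with which the controller can reach an accepting configuration from $y$. Then $V=1$ on accepting configurations, and
$$V(y)\ge V(y')\ \text{ for a choice }y\to y',\qquad V(y)=\tfrac12\big(V(y_0)+V(y_1)\big)\ \text{ for a toss with outcomes }y_0,y_1.\tag{4}$$

The next proposition is not new in substance. Its EXP part is a scaled-up form of the public-coin proof systems with small-space verifiers of Goldwasser et al. (2015). We include a short proof that uses curves, as in Feige and Kilian (1997), and the degree reduction of Shen (1992).

**Proposition 2.** *Let $\mathcal L\in\mathrm{EXP}$. From an input $w$, one can construct in polynomial time a tape program and a start configuration $y^*$ such that:*

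(i) *$|Q|$ is bounded by a constant depending only on $\mathcal L$;*

(ii) *every run from $y^*$ is finite, and $V(y)=0$ for all other start configurations;*

(iii) *$V(y^*)=1$ if $w\in\mathcal L$, and $V(y^*)\le1/2$ otherwise.*

*If $\mathcal L\in\mathrm{PSPACE}$, no tosses are needed.*

**Proof.** It suffices to find a fixed polynomial-space Turing machine, with choice states and coin-tossing states, that always halts and has the acceptance probabilities in (iii). Such a machine can be simulated on one binary tape, with the control symbol marking its head and state. Let $y^*$ be $q_s$ followed by the encoded input, padded to the required length.

Before starting the simulation, let the control symbol sweep from cell 1 across the tape and return. On the outward sweep, include a rule only if the bit being passed agrees with the corresponding bit of $y^*$. Every other start configuration then gets stuck. For PSPACE, an ordinary deterministic decider completes the proof.

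For EXP, view an exponential-time one-tape decider as a cellular automaton with a fixed alphabet $\mathcal A$ and a local rule $\mathcal A^3\to\mathcal A$. For a suitable $m=\mathrm{poly}(|w|)$, run it for $2^m$ steps on a cyclic row of $2^m$ cells. We may assume that cell 0 ends with a distinguished symbol exactly when $w\in\mathcal L$.

Put $H=(m+1)2^m$ and $\Delta=3|\mathcal A|m^2$. Embed $\mathcal A$ in a field $\mathbb F$ of characteristic two with $4\Delta H\le|\mathbb F|<8\Delta H$. Interpolate the local rule by a polynomial $\Phi$ of degree less than $|\mathcal A|$ in each variable. Index the cells by $\{0,1\}^m$. Adding and subtracting 1 are given by the maps
$$\sigma_i^+(z)=z_i+\prod_{j<i}z_j,\qquad \sigma_i^-(z)=z_i+\prod_{j<i}(1+z_j).$$

Let $f_0$ be the multilinear extension of the initial row. Define $f_1,\dots,f_H$ by repeating the following $m+1$ operations $2^m$ times:
$$f\mapsto\Phi(f\circ\sigma^-,\,f,\,f\circ\sigma^+),\qquad\text{then}\qquad f\mapsto(1-z_i)f|_{z_i=0}+z_if|_{z_i=1}\quad(i=1,\dots,m).$$
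Each repetition produces the multilinear extension of the next row. The degree in any one variable never exceeds $3|\mathcal A|m$, so every $f_t$ has total degree at most $\Delta$.

Each value $f_t(z)$ is an explicit function of the values of $f_{t-1}$ at three explicit points, not necessarily distinct. Let $C_{t,z}$ be the curve of degree at most two that passes through these points at three fixed distinct parameters.

The machine stores a claim $f_t(z)=b$, starting with the claim that $f_H(\mathbf 0)$ is the distinguished symbol. While $t>0$, the controller writes a univariate polynomial $g$ of degree at most $2\Delta$. The machine rejects unless the values of $g$ at the three parameters yield $b$. It then draws $\theta\in\mathbb F$ uniformly and continues with the claim
$$f_{t-1}(C_{t,z}(\theta))=g(\theta).$$
At $t=0$ it checks the claim directly. This always halts and uses polynomial space.

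If $w\in\mathcal L$, the choices $g=f_{t-1}\circ C_{t,z}$ give acceptance with probability 1. If a claim is false and the check passes, then $g\ne f_{t-1}\circ C_{t,z}$, so the next claim is true with probability at most $2\Delta/|\mathbb F|$. A false initial claim is therefore accepted with probability at most $2\Delta H/|\mathbb F|\le1/2$. $\square$

### 3.2. A Matching Formulation

We turn a tape program into a bipartite graph $G$. Splitting vertices to convert reachability into matching is standard (see Chandra et al. 1984), and forcing equal flows on pairs of arcs goes back to Itai (1978). Our additional requirement is that every edge be a local change of a word, of a form that a path can represent. Rewriting one letter at a time through auxiliary symbols is reminiscent of the word reconfiguration of Wrochna (2018).

The vertices are *positions* $(i,y)$, consisting of a word $y$ of length $n$ over an enlarged alphabet $\Sigma$ and a cursor after cell $i$, where $0\le i\le n$. A position is *even* or *odd* according to $i$. Every edge moves the cursor across one cell and may rewrite that cell:
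$$(i-1,\ ubv)\quad\longleftrightarrow\quad(i,\ ub'v),\qquad |u|=i-1.\tag{5}$$
The *context* of this edge is $(u,v)$.

Consider a configuration $y$ with its control symbol in cell $i$. Of the positions $(i-1,y)$ and $(i,y)$, call the even one $\mathrm{out}(y)$ and the odd one $\mathrm{in}(y)$. If $y$ is a start configuration, keep only $\mathrm{out}(y)$. If it is accepting, keep only $\mathrm{in}(y)$. Otherwise keep both and join them by an edge.

For each application $y\to y'$ of a rule $(j,\alpha,\alpha')$, add a walk from $\mathrm{out}(y)$ to $\mathrm{in}(y')$, called a *wire*. The cursor moves to the left end of the window, makes three round trips, and then moves to its place in $\mathrm{in}(y')$. A round trip has six steps:

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Cell crossed | $j-1$ | $j$ | $j+1$ | $j+1$ | $j$ | $j-1$ |
| Direction | right | right | right | left | left | left |

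The last crossing of each cell writes the appropriate letter of $\alpha'$. Every other crossing writes a *stamp*. This is a new symbol that records $\alpha$, $\alpha'$, the number of the step in the wire, and the place of the cell in the window.

For a toss, number its two rules $h=0,1$, and make three exceptions in the wires of rule $h$:

- Step 4 of trip 1 writes a new symbol $\circ_h$.
- Step 1 of trip 2 writes a new symbol $\star_\alpha$, called a *star*.
- Step 4 of trip 2 writes $\circ_{1-h}$.

A wire has at most 24 steps, so $|\Sigma|$ is bounded in terms of $|Q|$. An edge (5) is *starred* if $u$ contains a star. Define
$$
\begin{aligned}
\nu(G)=\max\ &\sum_e x_e\\
\text{s.t. }&\sum_{e\ni z}x_e\le1&&\text{for every vertex }z,\\
&\sum_{e\text{ with context }(u,v)}x_e\le1&&\text{whenever }u\text{ contains a star},\\
&\mathbf x\ge\mathbf 0.
\end{aligned}\tag{6}
$$

**Proposition 3.** *For the programs of Proposition 2, $\nu(G)=I+V(y^*)$, where $I$ is an integer computable in polynomial time.*

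**Proof.**

*Step 1. Prove that the wires are simple and internally disjoint.* We first check that every interior position of a wire contains a stamp. Up to step 2 of trip 1, only stamps are written. From then until step 3 of trip 3, the middle cell holds a stamp. After that step all three cells hold stamps, and the cell crossed last holds a stamp until the wire ends.

A stamp and its location identify the rule, and the cells outside the window then identify $y$. Hence an interior position lies on only one wire and is not of the form $\mathrm{in}(\cdot)$ or $\mathrm{out}(\cdot)$.

Within a wire, the successive contents of a cell are distinct, except possibly the first and the last. Suppose that an interior position occurs twice. Every cell crossed between the two occurrences must be untouched at the first and finished at the second. Thus trip 2 lies between them, and all three cells are untouched at the first occurrence. This contradicts the presence of a stamp.

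*Step 2. Identify the constraints.* Call a wire edge *forward* if the wire traverses it from even to odd. Call all other edges of $G$ *idle*. A wire alternates between the two types, beginning and ending with a forward edge.

The idle edges form a matching. It covers every vertex except $\mathrm{out}(y)$ for start configurations and $\mathrm{in}(y)$ for accepting configurations. If the wires of rule $\tau$ have $s_\tau$ edges, the number of idle edges is
$$I=n(|Q|-2)2^{n-1}+2^{n-3}\sum_\tau\frac{s_\tau-1}{2}.$$

The starred edges are steps 2–5 of trip 2 in the wires of tosses. A starred context identifies the toss and the configuration to which it is applied, so we need only compare the two wires of one application.

Steps 3 and 4 of a wire share a context. It contains the stamp in the middle cell and belongs to no other edge. These two edges also share a vertex, so their constraint is redundant.

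The context with $\star_\alpha$ on the left and $\circ_h$ on the right of the middle cell occurs exactly twice: at step 2 of wire $h$ and at step 5 of wire $1-h$. These edges cross the same cell in opposite directions, so one is forward and the other is idle. Call such a pair a *tie*. In each wire, exactly one of steps 2 and 5 is forward. Thus each of the two wires has a forward edge tied to an idle edge of the other.

*Step 3. Prove that $\nu(G)\ge I+V(y^*)$.* Run an optimal controller from $y^*$. No run repeats a configuration, because a repetition would permit an infinite run.

On a wire used with probability $f$, put $x_e=f$ on forward edges and $x_e=1-f$ on idle edges. If $y$ is visited with probability $f$, put $1-f$ on the edge between $\mathrm{in}(y)$ and $\mathrm{out}(y)$, when that edge exists.

The vertex constraints hold by conservation of probability. The ties hold because the two wires of a toss are equally likely. Every odd vertex covered by an idle edge has load exactly 1. The loads of the remaining odd vertices sum to the probability of acceptance. The objective value is therefore $I+V(y^*)$.

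*Step 4. Prove that $\nu(G)\le I+V(y^*)$.* We construct a dual solution from a potential $\phi$ with values in $[0,1]$. An even vertex receives multiplier $\phi$, and an odd vertex receives $1-\phi$. An edge whose ends have equal potential is then covered exactly.

Put $\phi=V(y)$ at $\mathrm{in}(y)$ and $\mathrm{out}(y)$. On the wire of a choice $y\to y'$, put $\phi=V(y)$ at every interior vertex. Its last edge is forward and is covered by $V(y)+1-V(y')\ge1$.

For a toss at $y$, use (4) to name the outcomes $y^+$ and $y^-$ so that $V(y^\pm)=V(y)\pm\delta$ with $\delta\ge0$. Give multiplier $\delta$ to the tie containing a forward edge of the wire to $y^+$, and multiplier 0 to the other tie. On the wire to $y^\pm$, put $\phi=V(y)$ before its edge in the first tie and $\phi=V(y^\pm)$ after it. The forward and idle edges of that tie are covered by
$$V(y)+\big(1-V(y^+)\big)+\delta=1\qquad\text{and}\qquad\big(1-V(y)\big)+V(y^-)+\delta=1.$$

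The multipliers are therefore dual feasible, and every idle edge is covered exactly. Each tie contains exactly one idle edge. Grouping the multipliers by idle edges, their sum is $I$ plus the multipliers of the vertices not covered by an idle edge. These equal $V(y)$ for start configurations and 0 for accepting ones. By Proposition 2(ii), the total is $I+V(y^*)$. $\square$

### 3.3. Application to Networks of Bounded Width

The graph $G$ has exponential size. We now represent its edges by the paths of a small network, and its vertices by their traces.

**Proposition 4.** *From a tape program, one can construct in polynomial time a colored network $D$ with three colors, unit weights, and width bounded in terms of $|Q|$, such that every path is admissible and $\nu(D)=\nu(G)$. If the program has no tosses, two colors suffice.*

**Proof.** A *left word* is a word over $\Sigma$ of length at most $n$ whose letters, apart from the last three, are bits. Its *label* consists of its length and its last three letters, or all its letters if it is shorter. Define *right words* and their labels symmetrically, using the first three letters.

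For each left label, create a chain $A(u)$, where $u$ is any word with that label. It consists of a *side arc* followed by an arc of color 3. The side arc has color 1 if $|u|$ is even and color 2 otherwise. If $u$ ends with a star, append a second arc of color 3.

For each right label, create a chain $B(v)$ consisting of an arc of color 3 followed by a side arc. The side arc has color 1 if $n-|v|$ is even and color 2 otherwise. In either kind of chain, the *junction* is the node between the side arc and the adjacent arc of color 3.

Add the following uncolored arcs, without duplicates:

- from the end of $A(u)$ to the beginning of $A(ub)$, whenever $ub$ is a left word;
- from the end of $B(bv)$ to the beginning of $B(v)$, whenever $bv$ is a right word;
- from the junction of $A(ub')$ to the junction of $B(bv)$, whenever (5) is an edge of $G$.

The network starts at the beginning of the left chain of the empty word, and ends at the end of its right chain. Delete arcs that lie on no path.

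*Step 1. Prove that paths correspond bijectively to edges of $G$.* In an edge crossing cell $i$, every cell outside $i-2,\dots,i+2$ holds a bit. Changing those bits gives another edge of $G$. Thus $ub'$ is a left word, $bv$ is a right word, and their labels decide whether (5) is an edge. In particular, the arcs can be listed in polynomial time.

A path spells a left word $ub'$ letter by letter, crosses once between junctions, and then spells a right word $bv$. The crossing is available exactly when (5) is an edge. This gives the bijection.

*Step 2. Prove that colors 1 and 2 give the vertex constraints.* For a position $(i,uv)$ with $|u|=i$, let $S(i,uv)$ consist of

- the side arcs of $A(u')$ for the prefixes $u'$ of $u$ of lengths $i,i-2,\dots$, and
- the side arcs of $B(v')$ for the suffixes $v'$ of $v$ of lengths $n-i,n-i-2,\dots$.

These arcs all have the same color. Because $n$ is odd, there are $(n+3)/2$ of them. The set determines the position: $i$ is the largest prefix length present, and the labels together display every letter.

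The two side traces of the path of edge (5) are exactly $S(i-1,ubv)$ and $S(i,ub'v)$. With quotas $k_1=k_2=(n+3)/2$, the constraints of colors 1 and 2 in (2) are therefore the vertex constraints in (6).

*Step 3. Prove that color 3 gives the context constraints.* The crossing between junctions skips the arcs of color 3 in $A(ub')$ and $B(bv)$. The trace of color 3 thus consists of the arcs belonging to the prefixes of $u$ and the suffixes of $v$. Two paths have the same such trace exactly when their edges have the same context.

A word contains at most one star. Hence this trace has $n+2$ arcs if the edge is starred, and $n+1$ otherwise. The quota $k_3=n+2$ gives precisely the remaining constraints of (6). Without tosses this quota is never met, and the arcs of color 3 can be left uncolored.

Finally, place $A(u)$ at level $|u|$ and $B(v)$ at level $n-|v|+2$. Every connecting arc advances one level, and each level has $O(|\Sigma|^3)$ chains. Ordering by level shows that the width is $O(|\Sigma|^6)$. $\square$

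**Proof of Theorem 2.** Fix a PSPACE-complete language and an EXP-complete language. Apply Propositions 2–4 to an input $w$. We obtain a colored network of bounded width with two or three colors, respectively. It has $\nu(D)=I+1$ for a yes-instance and $\nu(D)\le I+1/2$ for a no-instance.

Apply Theorem 1 and set $T=L+2^{-K}(I+3/4)$. By (3), $Z^*\ge T+2^{-K-3}$ in the first case and $Z^*\le T-2^{-K-3}$ in the second. Since $K+3\le N$, the promise holds. $\square$

### 3.4. Application to Series-Parallel Networks

A series of parallel stages cannot force choices in different stages to agree. We compensate by adding competing paths that use all the available capacity whenever the choices disagree. The tool is the inequality $\xi^2+\eta^2\ge2\xi\eta+1$ for distinct integers $\xi$ and $\eta$.

**Theorem 3.** BOUND(6) *is EXP-hard for simple series-parallel instances, even under the promise that $|Z^*-T|\ge2^{-N}$.*

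**Proof.** Take the three-color network $D$ from the proof of Theorem 2, and number its nodes $0,\dots,h$ in topological order. Replace each arc $(i,j)$ by a chain of $j-i$ arcs, of which only the first retains its color. The arcs now form layers $E_1,\dots,E_h$, and $\nu(D)$ is unchanged. Let $\Omega=E_1\times\dots\times E_h$. Call $\omega\in\Omega$ *valid* if it is a path of $D$.

Assign distinct primes $\lambda_v$ to the nodes other than the start and end, and put $\lambda_v=1$ at those two. Let $\xi(\omega)$ be the product of $\lambda_v$ over the heads of the arcs of $\omega$, and let $\eta(\omega)$ be the product over their tails. By unique factorization, $\xi(\omega)=\eta(\omega)$ exactly when $\omega$ is valid. Put $M=(\prod_v\lambda_v)^2$, so that $1\le\xi\eta\le M$.

Form a series-parallel colored network $D'$ by placing the following in series:

- One arc of color 4 and weight $2M+1$.
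- Three parallel branches. The first is a chain with $h+1$ unit-weight arcs of each of the colors 1, 2, and 3. The second is an arc of color 5 and weight $M$. The third is an arc of color 6 and weight $M$.
- For each layer, parallel branches indexed by its arcs. The branch for $e=(v,v')$ is a copy of $e$ followed by arcs of colors 4, 5, and 6, with weights $\lambda_v\lambda_{v'}$, $\lambda_{v'}^2$, and $\lambda_v^2$.

Use quota $k_r+h+1$ for $r\le3$ and quota $h+1$ for $r\ge4$. Every path meets the quota of color 4 exactly.

Each $\omega$ gives three paths, with variables $x_\omega,x'_\omega,x''_\omega$. The last two are always admissible. If the first is not, set $x_\omega=0$. Colors 4–6 impose
$$x_\omega+x'_\omega+x''_\omega\le(2M+1)\xi\eta,\qquad x'_\omega\le M\xi^2,\qquad x''_\omega\le M\eta^2.\tag{7}$$
The constraints of colors 1–3 involve only the $x_\omega$. When restricted to valid $\omega$, they are the constraints of $D$.

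If $\omega$ is invalid, then
$$M(\xi^2+\eta^2)\ge2M\xi\eta+M\ge(2M+1)\xi\eta.$$
Its largest possible contribution, $(2M+1)\xi\eta$, is therefore attained with $x_\omega=0$.

If $\omega$ is valid, then $x'_\omega+x''_\omega$ is at most $2M\xi\eta$. Attaining this value leaves capacity $\xi\eta\ge1$ for $x_\omega$, and the constraints of $D$ already imply $x_\omega\le1$. Hence
$$\nu(D')=C+\nu(D),\qquad C=(2M+1)\sum_{\omega\in\Omega}\xi\eta-\sum_{\omega\text{ valid}}\xi\eta.$$

The first sum factors over the layers, and the second is computed by dynamic programming over $D$. Thus $C$ is computable in polynomial time. Apply Theorem 1 to $D'$, take $T=L+2^{-K}(C+I+3/4)$, and conclude as before. $\square$

**Corollary 1.** *There is an $\epsilon>0$ such that no deterministic algorithm running in time $O(2^{N^\epsilon})$ computes $Z^*$ to error below $2^{-N}$ on either of the following classes:*

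(i) *simple instances of width at most $W$ with three subsets;*

(ii) *simple series-parallel instances with six subsets.*

**Proof.** By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|w|})$. Theorems 2 and 3 reduce it to instances with $N\le|w|^c$ for a constant $c$ and all long inputs $w$. An estimate with the stated error decides these instances. Take $\epsilon=1/c$. $\square$

The project duration takes only two values in these instances. The hardness results therefore also apply to the tight upper bound on the probability of missing a due date.

## 4. Upper Bounds on the Complexity

We use the result of Fenner et al. (2016) that minimum-weight perfect matching in bipartite graphs, with polynomially bounded integer weights, has uniform circuits of quasi-polynomial size and polylogarithmic depth. By the simulation of depth by space (Borodin 1977), it is solvable in polylogarithmic space.

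**Theorem 4.** (i) BOUND *is in EXP. Hence* BOUND($R$) *is EXP-complete for every $R\ge3$, and the problem in Theorem 3 is EXP-complete.*

(ii) BOUND(2) *is in PSPACE, and hence is PSPACE-complete.*

(iii) *Suppose that, on every path, the arcs of each subset are consecutive. Then $Z^*$ is computable in polynomial time with a #P oracle, for any number of subsets.*

**Proof.** (i) Problem (1) is a linear program with one variable for each joint scenario. It can be written down and solved in exponential time.

(ii) Scale the durations to integers. For each activity, choose a common denominator for its probabilities. Let $B$ be a multiple of the product of these denominators that exceeds every possible project duration. We may take $B$ to have polynomially many bits.

Mixed-radix decoding gives polynomial-time maps $\mathbf c_1(\cdot)$ and $\mathbf c_2(\cdot)$ that carry the uniform distribution on $\{1,\dots,B\}$ to $P_1$ and $P_2$. By Proposition 1(ii) and Birkhoff's theorem, $BZ^*$ is the largest weight of a perfect matching in the complete bipartite graph with weights $Z(\mathbf c_1(i),\mathbf c_2(j))$.

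These weights are at most $B$ and can be recomputed whenever needed. Apply the matching algorithm to the weights $B-Z$. It uses space polylogarithmic in $B$, which is polynomial in the input length.

(iii) Form an auxiliary network with nodes $(v,r,-)$ and $(v,r,+)$. Whenever $\mathcal N_r$ contains a nonempty directed route from $u$ to $v$, add an arc from $(u,r,-)$ to $(v,r,+)$. Its duration is the length of the longest such route. Let these arcs form subset $r$, with duration vector $\tilde{\mathbf g}_r$.

Add zero-duration arcs from $(v,r,+)$ to $(v,r',-)$ for $r'\ne r$. Connect a new start to the minus copies of the old start, the plus copies of the old end to a new end, and the new start directly to the new end, again with duration zero. Make each of these additional arcs a subset by itself, and delete arcs on no path.

The project duration is unchanged, and so is $Z^*$ by Proposition 1(ii). By hypothesis, every path of the new network uses at most one arc of each subset. The nonzero vectors in each projection $\hat{\mathcal X}_r$ of its set of paths are therefore linearly independent. Under this condition, Doan and Natarajan (2012, Theorem 3(ii)) prove that
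$$Z^*=\min_{\mathbf d}\Big(\hat Z(\mathbf d)+\sum_r\mathbb E\Big[\max_{\mathbf x_r\in\hat{\mathcal X}_r}(\tilde{\mathbf g}_r-\mathbf d_r)'\mathbf x_r\Big]\Big),$$
where $\hat Z$ is the longest-path function of the auxiliary network.

The objective is a maximum of finitely many affine functions whose coefficients have polynomial bit length. At a rational $\mathbf d$, its value and a subgradient are expectations of polynomial-time computable functions under product measures. After clearing denominators, a #P oracle supplies them. This solves the separation problem for the epigraph, so the ellipsoid method (Grötschel et al. 1988) computes the minimum. $\square$

## 5. Conclusion

The complexity of the tight bound is not monotone in the amount of independence assumed. On simple instances of bounded width, it is polynomial when the subsets are the sets of incoming arcs, EXP-complete when these are merged into three subsets, PSPACE-complete for two, and polynomial again for one. Theorem 4(iii) shows that hardness beyond counting requires paths that leave a subset and return to it.

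Our lower bounds concern high precision, and for EXP-hardness this is unavoidable unless PSPACE equals EXP. By Proposition 1(i), problem (1) is a packing linear program. The parallel algorithm of Young (2001), used as in Ito (2010), therefore approximates it to inverse-polynomial relative error in polynomial space. We have not determined the exact complexity for series-parallel networks with two to five subsets.

## References

Altschuler, J. M., E. Boix-Adserà. 2021. Hardness results for multimarginal optimal transport problems. *Discrete Optim.* **42** 100669.

Ball, M. O., C. J. Colbourn, J. S. Provan. 1995. Network reliability. *Network Models*, Handbooks in Operations Research and Management Science, Vol. 7. Elsevier, Amsterdam, 673–762.

Borodin, A. 1977. On relating time and space to size and depth. *SIAM J. Comput.* **6**(4) 733–744.

Chandra, A. K., L. Stockmeyer, U. Vishkin. 1984. Constant depth reducibility. *SIAM J. Comput.* **13**(2) 423–439.

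Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* **70**(3) 1822–1834.

De Loera, J. A., S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17**(3) 806–821.

Doan, X. V., K. Natarajan. 2012. On the complexity of nonoverlapping multivariate marginal bounds for probabilistic combinatorial optimization problems. *Oper. Res.* **60**(1) 138–149.

Feige, U., J. Kilian. 1997. Making games short. *Proc. 29th ACM Sympos. Theory Comput.*, 506–516.

Feigenbaum, J., D. Koller, P. Shor. 1995. A game-theoretic classification of interactive complexity classes. *Proc. 10th IEEE Conf. Structure in Complexity Theory*, 227–237.

Fenner, S., R. Gurjar, T. Thierauf. 2016. Bipartite perfect matching is in quasi-NC. *Proc. 48th ACM Sympos. Theory Comput.* arXiv:1601.06319.

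Goldwasser, S., Y. T. Kalai, G. N. Rothblum. 2015. Delegating computation: Interactive proofs for muggles. *J. ACM* **62**(4) Article 27.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Hagstrom, J. N. 1988. Computational complexity of PERT problems. *Networks* **18**(2) 139–147.

Itai, A. 1978. Two-commodity flow. *J. ACM* **25**(4) 596–611.

Ito, T. 2010. Polynomial-space approximation of no-signaling provers. *Proc. 37th Internat. Colloq. Automata, Languages and Programming.* arXiv:0908.2363.

Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16**(3) 671–677.

Möhring, R. H. 2001. Scheduling under uncertainty: Bounding the makespan distribution. *Computational Discrete Mathematics*, Lecture Notes in Computer Science, Vol. 2122. Springer, Berlin, 79–97.

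Padmanabhan, D., S. D. Ahipasaoglu, A. Ramachandra, K. Natarajan. 2022. Extremal probability bounds in combinatorial optimization. *SIAM J. Optim.* **32**(4). arXiv:2109.01591.

Papadimitriou, C. H., M. Yannakakis. 1986. A note on succinct representations of graphs. *Inform. Control* **71**(3) 181–185.

Shen, A. 1992. IP = PSPACE: Simplified proof. *J. ACM* **39**(4) 878–880.

Taşkesen, B., S. Shafieezadeh-Abadeh, D. Kuhn, K. Natarajan. 2023. Discrete optimal transport with independent marginals is #P-hard. *SIAM J. Optim.* **33**(2). arXiv:2203.01161.

Wrochna, M. 2018. Reconfiguration in bounded bandwidth and tree-depth. *J. Comput. System Sci.* **93** 1–10.

Young, N. E. 2001. Sequential and parallel algorithms for mixed packing and covering. *Proc. 42nd IEEE Sympos. Foundations Comput. Sci.*, 538–546.
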